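# Bayesian Simulation Optimization Under Regime Switching: Limit Laws at Every Stage and a Sharp Memory Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** When simulation inputs are driven by a hidden regime, the objective for the next decision stage depends on the data even if the input model is known. Xia et al. (2025) approximate this objective by its posterior mean and state a normal limit for the error in smooth models with finitely many regimes. We show that the limit is in general a nonnormal mixture of normal laws. We establish it at every stage, without differentiating the filter or the objective in the parameter. The result covers any stationary input model with a regular likelihood and posterior whose predictive memory, measured in squared Hellinger distance, is of order $1/t$. This order is sharp: under any weaker bound the posterior can be asymptotically normal while the optimal value is not even $\sqrt t$-consistent. We also obtain limit laws for optimal values, optimal solutions and regret, and we prove that posterior intervals for the optimal value have the correct asymptotic coverage. The conditions are verified for regime chains on general state spaces, including stochastic volatility.

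## 1 Introduction

Customer demand, asset returns and arrival rates often depend on market conditions that cannot be observed directly. A decision maker who uses simulation in such an environment must learn the input model and predict the next regime from a single data stream. The learning error shrinks as data accumulate, but the prediction keeps responding to the latest observations. A limit theory for the resulting decisions has to describe both effects.

Let $y(x,\xi)$ be the cost of decision $x$ under input $\xi$, and let $\vartheta^c$ be the true input parameter. After observing $\xi_1,\dots,\xi_t$, one would like to solve
$$
\min_{x\in\mathcal X}K_t(x,\vartheta^c),\qquad K_t(x,\vartheta)=\mathbb E_\vartheta[y(x,\xi_{t+1})\mid \xi_1,\dots,\xi_t].
$$
Xia et al. (2025) replace this objective by the posterior mean of $K_t(x,\vartheta)$. For smooth Markov switching models (MSMs) with finitely many regimes, their Theorems 4.10 and 4.11 state a normal limit for the error at fixed $x$ and a corresponding limit for the optimal value.

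Their proofs expand $K_t(x,\cdot)$ as though it were one fixed function, although it changes with $t$ and with the data. This has two consequences. First, its gradient remains random, so the limit need not be normal. Section 6.1 gives a two-regime example. Second, repairing the Taylor argument requires bounds on derivatives of the filter that are uniform in time. The standard bounds of this kind need strong smoothness and mixing conditions.

This paper makes the following contributions.

1. We prove a first-order expansion of the Bayesian objective at every stage (Theorem 4.4). Beyond regularity of the likelihood and posterior, and a moment bound on the cost, it needs only a memory condition. It uses no Markov structure.
2. We derive limit laws for optimal values, optimal solutions and regret, and we establish the coverage of posterior intervals (Theorems 4.5 and 4.6).
3. We show that the order in the memory condition cannot be weakened at all (Theorem 4.7). In particular, the expansion is not a consequence of a Bernstein–von Mises theorem.
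4. We verify the conditions for MSMs with general regime spaces under one derivative in quadratic mean (Theorem 5.2).

The main argument has two steps. The expansion of the likelihood determines that of the predictive law at *most* stages. To reach a prescribed stage $t$, we select a good window slightly longer than $t$ and average out the extra observations.

Section 2 discusses earlier work, and Section 3 formulates the problem. Section 4 states the limit theorems. Section 5 treats general regime spaces, Section 6 gives two test problems, and Section 7 concludes. The proofs are in the appendices.

## 2 Related Works

Three lines of research are relevant: input uncertainty, inference for regime-switching models, and prediction with estimated parameters.

### 2.1 Asymptotics Under Input Uncertainty

Wu et al. (2018) derive limit laws for Bayesian objectives with independent inputs. The passage from objectives to optimal values follows the theory of stochastic programs (Shapiro 1991). Milz et al. (2026) treat control problems with an observed finite Markov context, and they characterize the first-order behavior through differentiability of the optimal value in the parameter. In these works the target is a fixed function of the parameter. Xia et al. (2025) introduce the hidden-regime formulation, in which it is not.

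### 2.2 Inference for Regime-Switching Models

Likelihood asymptotics were developed by Bickel and Ritov (1996) and Bickel et al. (1998) for finite regime spaces, and by Douc et al. (2004) for compact ones. De Gunst and Shcherbakova (2008) prove the corresponding Bayesian limit theorem. Le Gland and Mevel (2000) and Tadić and Doucet (2020) bound derivatives of the filter through exponential forgetting. Van Handel (2009) proves that the filter forgets its initial law under far weaker conditions, without a rate.

Likelihood asymptotics are an ingredient of our results, and we do not count them among the contributions. Appendix B proves the form we need. It combines van Handel's theorem with the information-loss approach of Le Cam and Yang (1988), which Bickel and Ritov (1996) also use.

### 2.3 Prediction with Estimated Parameters

That forecast errors depend on the last observations is classical for autoregressions (Phillips 1979). Beutner et al. (2021) justify conditional confidence intervals in general time series, under smoothness and initial-condition assumptions on the prediction function. We make no smoothness assumption on that function.

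Han et al. (2024) bound prediction risk by averaging predictors over window lengths and controlling a memory term. Lemma A.2 and the entropy bound in Appendix B.4 adapt these two ideas. Their results are risk bounds for an averaged predictor, whereas we need the limit law of the posterior predictor itself.

Our passage from most stages to all stages is analogous to the Tauberian theorem of Hardy (1910). The counterexample is suggested by the gap between averaged and pointwise behavior of orthogonal polynomials (Rakhmanov 1980, Máté et al. 1991).

## 3 Problem Formulation

Section 3.1 describes the input model, and Section 3.2 defines the objectives.

### 3.1 The Input Model

Inputs take values in a Polish space $\Xi$ with a $\sigma$-finite measure $\nu$. For $\vartheta\in\Theta\subset\mathbb R^d$, the sequence $(\xi_k)_{k\in\mathbb Z}$ is stationary under $\mathbb P_\vartheta$. The block $\xi_1^n=(\xi_1,\dots,\xi_n)$ has a positive, jointly measurable density $p_\vartheta$ with respect to $\nu^n$. The true parameter $\vartheta^c$ is interior to $\Theta$. The symbols $\mathbb P$, $\mathbb E$, $o_p$, $O_p$ and $\Rightarrow$ refer to $\vartheta^c$.

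Let $T$ be the shift, $\mathcal F_t=\sigma(\xi_1^t)$, and $L_t(\vartheta)=p_\vartheta(\xi_1^t)/p_{\vartheta^c}(\xi_1^t)$. The prior $P_0$ has a bounded density that is continuous and positive at $\vartheta^c$. The posterior is $P_t(d\vartheta)\propto L_t(\vartheta)P_0(d\vartheta)$.

The main instance is an MSM. Here a stationary regime chain $(S_k)$ on a Polish space has transition density $a_\vartheta(s,s')$ with respect to a $\sigma$-finite measure $\mu$, and invariant law $\pi_\vartheta$. Given the regimes, the inputs are independent with densities $f_\vartheta(\cdot\mid S_k)$.

### 3.2 Objective Formulation

Let $q^\vartheta_{t,k}$ be the law of $\xi_{t+1}$ under $\mathbb P_\vartheta$ given the last $k$ inputs $\xi_{t-k+1}^t$, where $k=\infty$ is allowed. We write $q_t^\vartheta=q^\vartheta_{t,t}$ and drop the superscript at $\vartheta^c$. Thus $K_t(x,\vartheta)=\int y(x,\cdot)\,dq_t^\vartheta$. The true objective, the Bayesian objective and the stationary version of the true objective are
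$$
g_t(x)=K_t(x,\vartheta^c),\qquad \tilde g_t(x)=\mathbb E_{P_t}[K_t(x,\vartheta)],\qquad g_{t,\infty}(x)=\int y(x,\cdot)\,dq_{t,\infty}.
$$
For a finite MSM, $g_t$ and $\tilde g_t$ are objectives (3) and (4) of Xia et al. (2025).

## 4 Asymptotic Theory of the Bayesian Approximation

We first expand the objective, then treat optimal values and solutions, and finally show that the memory condition is sharp. The proofs are in Appendix A.

For a signed or vector measure $\lambda$, let $\|\lambda\|_F=\int F\,d|\lambda|$, and write $\|\lambda\|$ when $F=1$. The squared Hellinger distance $H^2(\lambda,\lambda')=\int(\sqrt{d\lambda}-\sqrt{d\lambda'})^2$ between probability measures is jointly convex. It is bounded by $\|\lambda-\lambda'\|$ and by the Kullback–Leibler divergence $\mathrm{KL}$. The Cauchy–Schwarz inequality gives
$$
\|\lambda-\lambda'\|_F\le H(\lambda,\lambda')\Big(2\int F^2\,d(\lambda+\lambda')\Big)^{1/2}. \tag{1}
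$$

### 4.1 Expansion of Objectives

**Assumption 4.1.**

(i) The inputs are ergodic under $\mathbb P$. There are square-integrable $\mathcal F_k$-martingale differences $\zeta_k$ and a square-integrable stationary sequence $\eta_k=\eta(\xi_k,\xi_{k-1},\dots)$ with
$$
\frac1n\sum_{k\le n}\mathbb E|\zeta_k-\eta_k|^2\to0.
$$
The matrix $J=\mathbb E\eta_1\eta_1^\top$ is nonsingular. With $\Delta_n=J^{-1}n^{-1/2}\sum_{k\le n}\zeta_k$, whenever $h_n\to h$,
$$
\log L_n(\vartheta^c+h_n/\sqrt n)=h^\top J\Delta_n-\tfrac12h^\top Jh+o_p(1).
$$

(ii) For every $r>0$, $\mathbb E_{P_t}|\sqrt t(\vartheta-\vartheta^c)|^r=O_p(1)$.

Part (i) is local asymptotic normality with an asymptotically stationary score. Part (ii) says that the posterior concentrates at the usual rate. Both parts concern parameter estimation only.

**Assumption 4.2.** There is a constant $C$ such that, for all $n\ge1$ and $\vartheta\in\Theta$,
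$$
\sum_{k=n}^{2n-1}\mathbb E_\vartheta H^2(q^\vartheta_{0,\infty},\,q_{0,k})\le C\,(1+n|\vartheta-\vartheta^c|^2). \tag{2}
$$

This is the memory condition. It says that keeping only about $n$ observations costs $O(1/n)$ on average, and that using the wrong parameter costs the square of the parameter error.

**Assumption 4.3.** The decision space $\mathcal X$ is a compact subset of a Euclidean space. For each $x$, the function $y(\cdot,z)$ is continuous at $x$ for $\nu$-almost every $z$. Moreover $|y(x,z)|\le F(z)$, where $F\ge1$ and $\sup_\vartheta\mathbb E_\vartheta F(\xi_1)^p<\infty$ for some $p>2$.

Define a random vector measure and a random continuous function by
$$
\dot q_t(B)=\mathbb E[\eta_{t+1}\mathbf 1_B(\xi_{t+1})\mid \xi_{-\infty}^t],\qquad G_t(x)=\int y(x,\cdot)\,d\dot q_t .
$$
The function $G_t$ takes the place of the gradient of $K_t$ in $\vartheta$, which is not assumed to exist. Put $g=g_{0,\infty}$ and $G=G_0$. Let $Z\sim\mathcal N(0,J^{-1})$ be independent of the input sequence.

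**Theorem 4.4 (Expansion at every stage).** *Under Assumptions 4.1–4.3, as $t\to\infty$,*
$$
\sqrt t\;\mathbb E_{P_t}\big\|q_t^\vartheta-q_t-(\vartheta-\vartheta^c)^\top\dot q_t\big\|_F=o_p(1). \tag{3}
$$
*Consequently*
$$
\sup_{x\in\mathcal X}\big|\sqrt t\,(\tilde g_t(x)-g_t(x))-G_t(x)^\top\Delta_t\big|=o_p(1), \tag{4}
$$
*and $\sqrt t(\tilde g_t-g_t)\Rightarrow G(\cdot)^\top Z$ in $C(\mathcal X)$.*

At fixed $x$, the limit has characteristic function $s\mapsto\mathbb E e^{-s^2\sigma_x^2/2}$, where $\sigma_x^2=G(x)^\top J^{-1}G(x)$. It is therefore normal only when $\sigma_x^2$ is almost surely constant.

### 4.2 Limit Laws of Optimal Values and Solutions

Let $S^*=\arg\min_{\mathcal X}g$, which is a random set. For ties and for optimal solutions we use the condition
$$
t\,\mathbb EH^2(q_{0,\infty},q_{0,t})\to0. \tag{5}
$$
It holds for every model in Section 5.

**Theorem 4.5 (Optimal values and posterior intervals).** *Let Assumptions 4.1–4.3 hold.*

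*(i) If $S^*$ is almost surely a singleton, or if (5) holds, then*
$$
\sqrt t\Big(\min_{\mathcal X}\tilde g_t-\min_{\mathcal X}g_t\Big)\Rightarrow\min_{x\in S^*}G(x)^\top Z .
$$

*(ii) If almost surely $S^*=\{x^*\}$ and $G(x^*)\ne0$, then*
$$
P_t\Big(\vartheta:\ \min_{\mathcal X}K_t(\cdot,\vartheta)\le\min_{\mathcal X}g_t\Big)\Rightarrow \mathrm{Uniform}[0,1].
$$

By part (ii), the interval between the posterior $\alpha/2$ and $1-\alpha/2$ quantiles of $\min K_t(\cdot,\vartheta)$ covers $\min g_t$ with probability tending to $1-\alpha$. The posterior thus adjusts to the random variance automatically.

**Theorem 4.6 (Optimal solutions and regret).** *Let Assumptions 4.1–4.3 and (5) hold, and let $|y(x,z)-y(x',z)|\le F(z)|x-x'|$. Suppose that, almost surely:*

- *$g$ has a unique minimizer $x^*$, interior to $\mathcal X$;*
- *$g(x^*+v)=g(x^*)+\frac12v^\top Qv+o(|v|^2)$ with $Q$ positive definite;*
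- *$G(x^*+v)=G(x^*)+\Gamma^\top v+o(|v|)$.*

*Then any measurable minimizers $\tilde x_t$ of $\tilde g_t$ and $x_t^*$ of $g_t$ satisfy, jointly,*
$$
\sqrt t(\tilde x_t-x_t^*)\Rightarrow-Q^{-1}\Gamma Z,\qquad t\,\big(g_t(\tilde x_t)-g_t(x_t^*)\big)\Rightarrow\tfrac12Z^\top\Gamma^\top Q^{-1}\Gamma Z .
$$

### 4.3 Sharpness of the Memory Condition

**Theorem 4.7 (The order in (2) cannot be weakened).** *Let $\omega(n)\ge1$ tend to infinity, however slowly. There is a one-parameter stationary Gaussian input model with the following properties.*

- *Assumptions 4.1 and 4.3 hold, and $S^*$ is a singleton.*
- *Inequality (2) holds with right-hand side $C(\omega(n)+n|\vartheta-\vartheta^c|^2)$.*
- *Along a subsequence of stages, $\sqrt t\,|\min\tilde g_t-\min g_t|\to\infty$ in probability.*

The log-likelihood in this example is exactly quadratic. Normality of the posterior therefore cannot replace the memory condition.

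## 5 Extensions to General Regime Spaces

We now give conditions on the primitives of an MSM. Write $\kappa_\vartheta(s;s',z)=a_\vartheta(s,s')f_\vartheta(z\mid s')$ for the joint transition density.

**Assumption 5.1.**

(i) The set $\Theta$ is compact and $f_\vartheta>0$. The law of $(S_0,S_1,\xi_1)$ is continuous in $\vartheta$ in total variation. No $\vartheta\ne\vartheta^c$ gives the same input law as $\vartheta^c$.

(ii) The true regime chain is aperiodic and positive Harris recurrent. The coefficient $\beta(n)=\sup_\vartheta\mathbb E_\vartheta\|\mathbb P_\vartheta(S_n\in\cdot\mid S_0)-\pi_\vartheta\|$ decays faster than every power of $n$.

(iii) For some $u$ with $\mathbb E|u(S_0,S_1,\xi_1)|^2<\infty$,
$$
\int\Big(\sqrt{\kappa_\vartheta}-\sqrt{\kappa_{\vartheta^c}}-\tfrac12(\vartheta-\vartheta^c)^\top u\sqrt{\kappa_{\vartheta^c}}\Big)^2d(\pi_{\vartheta^c}\otimes\mu\otimes\nu)=o(|\vartheta-\vartheta^c|^2).
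$$

(iv) One of the following holds.

- (a) The regime space is finite and the true transition matrix is positive.
- (b) For $\vartheta$ near $\vartheta^c$,
$$
\mathbb E_\vartheta\mathrm{KL}\big(a_\vartheta(S_0,\cdot)\,\|\,\pi_{\vartheta^c}\big)\le C,\qquad \mathbb E_\vartheta\mathrm{KL}\big(\kappa_\vartheta(S_0;\cdot)\,\|\,\kappa_{\vartheta^c}(S_0;\cdot)\big)\le C|\vartheta-\vartheta^c|^2 .
$$

Case (a) is the setting of Xia et al. (2025), with one labeling of the regimes retained in $\Theta$. Case (b) allows known zero transitions, countably many regimes and noncompact continuous regimes. None of the conditions involves the filter.

Put $u_k=u(S_{k-1},S_k,\xi_k)$, $M_n=\sum_{k=1}^n u_k$ and $\ell_n=\mathbb E[M_n\mid\mathcal F_n]$. Call a vector-valued function *local* if it is bounded and depends on finitely many consecutive inputs.

**Theorem 5.2 (Limit laws for general MSMs).** *Under Assumption 5.1, the limit $J=\lim_n n^{-1}\mathrm{Var}(\ell_n)$ exists. It is nonsingular if and only if, for some local $\varphi$, the map $\vartheta\mapsto\mathbb E_\vartheta\varphi$ has a derivative of rank $d$ at $\vartheta^c$. In that case Assumptions 4.1 and 4.2 and condition (5) hold. Hence Theorems 4.4–4.6 apply to every cost that meets their conditions.*

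The proof is in Appendix B. Douc (2005) gives a related criterion for nonsingularity under strong mixing.

## 6 Test Problems

### 6.1 2-Regime Gaussian Emissions Case

Let $S_k\in\{-1,1\}$ and $a_\vartheta(s,s')=(1+\vartheta ss')/2$, with $\Theta=[-\frac12,\frac12]$ and $\vartheta^c=0$. Let $\xi_k\sim\mathcal N(S_k,1)$ given the regimes. We take the first test cost of Xia et al. (2025), $y(x,\xi)=(x-\xi)^2+10\xi$, on $\mathcal X=[-1,1]$. The model is smooth, and it is identifiable because $\mathbb E_\vartheta\xi_0\xi_1=\vartheta$.

At $\vartheta^c$ the regimes are independent, $u_k=S_{k-1}S_k$, and $\mathbb E[S_k\mid\xi_k]=\tanh\xi_k$. Hence $\eta_k=\tanh\xi_{k-1}\tanh\xi_k$ and $J=\tau^2$, where $\tau=\mathbb E\tanh^2\xi_0$. Since $\mathbb E[\xi_1\tanh\xi_1]=1$,
$$
g(x)=x^2+2,\qquad G(x)=(10-2x)\tanh\xi_0 .
$$
Theorem 4.5 gives
$$
\sqrt t(\min\tilde g_t-\min g_t)\Rightarrow10\,Z\tanh\xi_0 .
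$$
This law has kurtosis $3\,\mathbb E\tanh^4\xi_0/\tau^2>3$. So the limit is not normal, even though the true objective is deterministic and has a unique minimizer.

### 6.2 Stochastic Volatility Case

Let $S_k=m+\phi(S_{k-1}-m)+\sigma\epsilon_k$ and $\xi_k=e^{S_k/2}\epsilon_k'$, with independent standard normal noises. The parameter $(m,\phi,\sigma)$ ranges over a compact subset of $\mathbb R\times(-1,1)\times(0,\infty)$. The regime transitions are Gaussian, and the emission density is positive and free of $\vartheta$. This gives continuity, uniform geometric mixing, and conditions (iii) and (iv)(b).

Near the origin, the characteristic function of $(\log\xi_0^2,\log\xi_1^2)$ at $(r,s)$ is a known nonzero factor times
$$
\exp\Big\{i(r+s)m-\frac{\sigma^2(r^2+2\phi rs+s^2)}{2(1-\phi^2)}\Big\}.
$$
This function identifies the parameter, and finitely many of its values have a joint derivative of rank three. Theorem 5.2 therefore applies, and Assumption 4.3 holds for every continuous cost of polynomial growth.

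## 7 Summary

The error of the Bayesian objective is asymptotically the product of a normal estimation error and an independent sensitivity determined by the recent inputs. We proved this at every stage under a memory condition whose order cannot be weakened, and we verified the condition for general regime spaces. Limit laws for optimal values, solutions and regret follow, as does the validity of posterior intervals. The theory requires an interior true parameter with nonsingular information, so it does not cover models with too many fitted regimes.

## Appendix A Proofs for Section 4

Throughout, $\vartheta_t=\vartheta^c+h/\sqrt t$, and $C$ denotes constants that may change from line to line.

### A.1 Preliminary Lemmas

By Assumption 4.1(i) and the ergodic theorem, $n^{-1}\sum_{k\le n}\zeta_k\zeta_k^\top\to J$ in $L^1$. The inequality $|\zeta|^2\mathbf 1\{|\zeta|>R\}\le4|\eta|^2\mathbf 1\{|\eta|>R/2\}+4|\zeta-\eta|^2$ gives
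$$
\frac1n\sum_{k\le n}\mathbb E\big[|\zeta_k|^2;\,|\zeta_k|>R_n\big]\to0\quad\text{whenever }R_n\to\infty. \tag{6}
$$
The martingale central limit theorem yields $\Delta_n\Rightarrow Z$. Thus $L_n(\vartheta^c+h_n/\sqrt n)$ converges in law to a positive variable with mean one. These likelihood ratios are therefore uniformly integrable, and the corresponding laws of $\xi_1^n$ are mutually contiguous.

The first lemma is a standard Hellinger-process estimate (cf. Jacod and Shiryaev 2003).

**Lemma A.1.** *Let $\mathbb Q,\mathbb Q'$ be laws of $\xi_1^n$ with positive densities. Let $H_k$ be the Hellinger distance between their conditional laws of $\xi_{k+1}$ given $\mathcal F_k$. Then*
$$
\mathbb E_{\mathbb Q}\min\Big(1,\sum_{k<n}H_k^2\Big)\le4\|\mathbb Q-\mathbb Q'\|.
$$

*Proof.* Let $r_k=d\mathbb Q'/d\mathbb Q$ on $\mathcal F_k$. Summing the identities $\mathbb E_{\mathbb Q}[\sqrt{r_{k+1}}\mid\mathcal F_k]=\sqrt{r_k}(1-H_k^2/2)$ gives
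$$
\mathbb E_{\mathbb Q}\sum_{k<n}\sqrt{r_k}H_k^2=H^2(\mathbb Q,\mathbb Q')\le\|\mathbb Q-\mathbb Q'\|.
$$
Doob's inequality gives $\mathbb Q(\min_k r_k<1/4)\le\frac43\|\mathbb Q-\mathbb Q'\|$. Split the expectation according to this event. ∎

**Lemma A.2.** *Let $n=\lceil t/2\rceil$ and $\bar q_t=n^{-1}\sum_{k=n}^{2n-1}q_{t,k}$. For $t\le j\le\infty$ and all $\vartheta$,*
$$
t\,\mathbb E_\vartheta H^2(q^\vartheta_{t,j},\bar q_t)\le C(1+t|\vartheta-\vartheta^c|^2).
$$
*In particular, $\mathbb EH^2(q_t,q_{t,\infty})\le C/t$.*

*Proof.* For $j=\infty$, use (2) and convexity. For finite $j$, the measure $\bar q_t$ is a function of $\xi_{t-j+1}^t$, and $q^\vartheta_{t,j}=\mathbb E_\vartheta[q^\vartheta_{t,\infty}\mid\xi_{t-j+1}^t]$. Jensen's inequality then applies. The last claim follows from the triangle inequality. ∎

By stationarity, the last claim also shows that $q_{t,\infty}\ll\nu$ almost surely. We may therefore regard $\dot q_t$ as a Bochner integrable random element of the separable space $L^1(\nu;\mathbb R^d)$.

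**Lemma A.3.** *(i) Let $j=j_t\ge t$ with $j/t\to1$, and let $L_{t,j}=L_j\circ T^{t-j}$ be the likelihood ratio of $\xi_{t-j+1}^t$. Then $\Lambda_t=L_{t,j}(\vartheta_t)/L_t(\vartheta_t)\to1$ in $L^1(\mathbb P)$.*

*(ii) Let $W_0$ be a measurable function of the input sequence with values in a Polish space, and let $W_t=W_0\circ T^t$. Then $(\Delta_t,W_t)\Rightarrow(Z,W_0)$.*

*Proof.* (i) Since $\mathbb E[\Lambda_t\mid\mathcal F_t]=1$,
$$
\mathbb E\big[\sqrt{L_t(\vartheta_t)}\,(\sqrt{\Lambda_t}-1)^2\big]=2\,\mathbb E\sqrt{L_t(\vartheta_t)}-2\,\mathbb E\sqrt{L_{t,j}(\vartheta_t)} .
$$
The two square roots on the right have the same limit law and are bounded in $L^2$, so the right side tends to zero. As $1/L_t(\vartheta_t)=O_p(1)$, we get $\Lambda_t\to1$ in probability. Since $\Lambda_t\ge0$ and $\mathbb E\Lambda_t=1$, the convergence holds in $L^1$.

(ii) We follow the argument of Eagleson (1976). Fix $i\ge0$. Part (i) with $j=t+i$ gives $L_{t+i}(\vartheta_t)/(L_t(\vartheta_t)\circ T^i)\to1$ in probability for every $h$. By Assumption 4.1(i), $\Delta_{t+i}-\Delta_t\circ T^i=o_p(1)$. Also $\Delta_{t+i}-\Delta_t=o_p(1)$, because $\mathbb E|\zeta_t|^2=o(t)$. For bounded Lipschitz $\chi$ and bounded measurable $\psi$, stationarity now gives
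$$
\mathbb E[\chi(\Delta_t)\psi(W_t)]=\mathbb E[\chi(\Delta_t)\psi(W_{t+i})]+o(1).
$$
Average over $0\le i<N$. Let $t\to\infty$ and then $N\to\infty$, using the $L^1$ ergodic theorem. ∎

### A.2 From Most Stages to Every Stage

**Lemma A.4 (Most stages).** *For fixed $h$, put $R_{t,k}=\|\sqrt t(q_k^{\vartheta_t}-q_k)-h^\top\dot q_k\|$. Then*
$$
\varepsilon_t:=\frac1t\sum_{k<2t}\mathbb E\min(1,R_{t,k})\to0.
$$

*Proof.* Let $e_k$ be $\zeta_k\mathbf 1\{|\zeta_k|\le t^{1/4}\}$ minus its conditional mean given $\mathcal F_{k-1}$. By (6),
$$
\frac1t\sum_{k\le2t}\big(\mathbb E|e_k-\zeta_k|^2+\mathbb E|e_k-\eta_k|^2\big)\to0. \tag{7}
$$
View $e_{k+1}$ as a function of the next input. For large $t$, the measures $q_k'=(1+h^\top e_{k+1}/\sqrt t)\,q_k$ are the conditional laws of a law $\mathbb P'$ of $\xi_1^{2t}$ with positive density. Let $L'$ be its likelihood ratio with respect to $\mathbb P$. Taylor's formula, (7) and orthogonality of martingale differences give
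$$
\log L'=t^{-1/2}h^\top\sum_{k\le2t}\zeta_k-h^\top Jh+o_p(1)=\log L_{2t}(\vartheta_t)+o_p(1).
$$
Both likelihood ratios have mean one and converge in law to a variable with mean one, so both are uniformly integrable. Hence $\mathbb E|L'-L_{2t}(\vartheta_t)|\to0$.

Lemma A.1 and contiguity now give $\sum_{k<2t}H^2(q_k^{\vartheta_t},q_k')=o_p(1)$. By (1) and the Cauchy–Schwarz inequality,
$$
\frac1t\sum_{k<2t}\sqrt t\,\|q_k^{\vartheta_t}-q_k'\|=o_p(1).
$$
Finally, $\sqrt t(q_k'-q_k)=h^\top e_{k+1}q_k$ and $\dot q_k=\eta_{k+1}q_{k,\infty}$. Applying (1) with weight $|e_{k+1}|$ gives
$$
\mathbb E\|e_{k+1}q_k-\dot q_k\|\le\mathbb E|e_{k+1}-\eta_{k+1}|+2\big(\mathbb E|e_{k+1}|^2\;\mathbb EH^2(q_k,q_{k,\infty})\big)^{1/2}.
$$
The average of the right side over $k<2t$ tends to zero, by (7) and Lemma A.2. Thus $t^{-1}\sum_{k<2t}R_{t,k}=o_p(1)$, which implies the claim. ∎

**Lemma A.5 (Every stage).** *For fixed $h$, $\|\sqrt t(q_t^{\vartheta_t}-q_t)-h^\top\dot q_t\|=o_p(1)$.*

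*Proof.* By Lemma A.4, for large $t$ there is an integer $j\in[t,\,t+t\sqrt{\varepsilon_t}]$ with $\mathbb E\min(1,R_{t,j})\le\sqrt{\varepsilon_t}$. Set
$$
X_t=\sqrt t(q_{t,j}^{\vartheta_t}-\bar q_t),\qquad Y_t=\sqrt t(q_{t,j}-\bar q_t).
$$
By stationarity, $\|X_t-Y_t-h^\top\dot q_t\|=R_{t,j}\circ T^{t-j}=o_p(1)$. By Lemma A.2, both $\mathbb E_{\vartheta_t}\|X_t\|^2$ and $\mathbb E\|Y_t\|^2$ are bounded. In particular $\|Y_t\|=O_p(1)$, and hence $\|X_t\|=O_p(1)$. With $\Lambda_t$ from Lemma A.3, we obtain
$$
\|\Lambda_tX_t-Y_t-h^\top\dot q_t\|=o_p(1). \tag{8}
$$
Since $\bar q_t$ is $\mathcal F_t$-measurable, the tower property and Bayes' formula give the exact identity
$$
\sqrt t(q_t^{\vartheta_t}-q_t)=\mathbb E_{\vartheta_t}[X_t\mid\mathcal F_t]-\mathbb E[Y_t\mid\mathcal F_t]=\mathbb E[\Lambda_tX_t-Y_t\mid\mathcal F_t]. \tag{9}
$$

It remains to pass (8) through the conditional expectation. Fix $\delta>0$ and let $A_t=\{L_t(\vartheta_t)\ge\delta\}\in\mathcal F_t$. Then
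$$
\mathbb E[\mathbf 1_{A_t}\Lambda_t\|X_t\|^2]\le\delta^{-1}\mathbb E_{\vartheta_t}\|X_t\|^2\le C/\delta .
$$
So, for every event $B$,
$$
\mathbb E[\mathbf 1_{A_t\cap B}\Lambda_t\|X_t\|]\le(C/\delta)^{1/2}(\mathbb E[\mathbf 1_B\Lambda_t])^{1/2}.
$$
The variables $\Lambda_t$, $\|Y_t\|$ and $\|\dot q_t\|$ are uniformly integrable. Hence the left side of (8), multiplied by $\mathbf 1_{A_t}$, tends to zero in $L^1$.

Since $\limsup_t\mathbb P(A_t^c)\to0$ as $\delta\to0$, identity (9) gives
$$
\big\|\sqrt t(q_t^{\vartheta_t}-q_t)-h^\top\mathbb E[\dot q_t\mid\mathcal F_t]\big\|=o_p(1).
$$
Stationarity and martingale convergence give $\mathbb E\|\mathbb E[\dot q_t\mid\mathcal F_t]-\dot q_t\|\to0$, which completes the proof. ∎

### A.3 Proof of Theorem 4.4

Write $h=\sqrt t(\vartheta-\vartheta^c)$, $w=1+|h|$, and $\rho_t(\vartheta)=\sqrt t(q_t^\vartheta-q_t)-h^\top\dot q_t$.

*Step 1: the posterior.* Let $\mathcal E_t(h)=\exp(h^\top J\Delta_t-\frac12h^\top Jh)$. For fixed $h$ and $R$, uniform integrability gives $\mathbb E[|L_t(\vartheta_t)-\mathcal E_t(h)|;\,|\Delta_t|\le R]\to0$. By dominated convergence and tightness of $\Delta_t$,
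$$
\int_{|h|\le M}|L_t(\vartheta_t)-\mathcal E_t(h)|\,dh=o_p(1)\quad\text{for each }M.
$$
Hence $N_t=t^{d/2}\int L_t\,dP_0$ satisfies $1/N_t=O_p(1)$. So far only Assumption 4.1(i) has been used. With Assumption 4.1(ii), it follows that the posterior law of $h$ is within $o_p(1)$ of $\mathcal N(\Delta_t,J^{-1})$ in total variation, and that $\mathbb E_{P_t}h=\Delta_t+o_p(1)$.

The prior density is bounded, so every nonnegative random function $Y$ satisfies
$$
\mathbb E[N_t\,\mathbb E_{P_t}Y]\le C\int_{\{h:\,\vartheta_t\in\Theta\}}\mathbb E[L_t(\vartheta_t)Y(\vartheta_t)]\,dh. \tag{10}
$$

*Step 2: a posterior moment of $\rho_t$.* Let $Y(\vartheta)=tH^2(q_t^\vartheta,\bar q_t)+\int F^p\,dq_t^\vartheta$. This is $\mathcal F_t$-measurable, and $\mathbb E_\vartheta Y(\vartheta)\le Cw^2$ by Lemma A.2. By (10), $\mathbb E_{P_t}[w^{-d-3}Y]=O_p(1)$. Hölder's inequality and Assumption 4.1(ii) then give $\mathbb E_{P_t}Y^s=O_p(1)$ for every $s\in(0,1)$. The same holds for $Y^*(\vartheta)=Y(\vartheta)+Y(\vartheta^c)$. By (1),
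$$
\|\rho_t(\vartheta)\|_F\le C\,Y^*(\vartheta)^{1/2+1/p}+|h|\,\|\dot q_t\|_F .
$$
Here $1/2+1/p<1$ and $\mathbb E\|\dot q_t\|_F=\mathbb E[|\eta_1|F(\xi_1)]<\infty$. Hence $\mathbb E_{P_t}\|\rho_t\|_F^{s}=O_p(1)$ for some $s>1$.

*Step 3: convergence.* For $R\ge1$, applying (1) with weight $F\mathbf 1\{F>R\}$ gives
$$
\|\rho_t(\vartheta_t)\|_F\le R\|\rho_t(\vartheta_t)\|+CR^{1-p/2}Y^*(\vartheta_t)+|h|\int_{F>R}F\,d|\dot q_t| .
$$
Fix $h$. The first term is $o_p(1)$ by Lemma A.5, and $Y^*(\vartheta_t)=O_p(1)$ by contiguity. The mean of the last term does not depend on $t$ and vanishes as $R\to\infty$. Thus $\|\rho_t(\vartheta_t)\|_F=o_p(1)$.

Apply (10) to $\mathbf 1\{|h|\le M\}\min(1,\|\rho_t\|_F)$. The right side tends to zero, by uniform integrability of $L_t(\vartheta_t)$ and dominated convergence. Letting $M\to\infty$ gives $\mathbb E_{P_t}\min(1,\|\rho_t\|_F)=o_p(1)$. With Step 2, this proves (3).

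Integrating $y(x,\cdot)$ against $\rho_t$ and using Step 1 proves (4). Lemma A.3(ii) with $W_t=G_t$ gives the weak limit. ∎

### A.4 Proofs of Theorems 4.5 and 4.6

We use repeatedly that the law of $(g_{t,\infty},G_t)$ does not depend on $t$. By (1) and Lemma A.2, $\|q_t-q_{t,\infty}\|_F=O_p(t^{-1/2})$. Under (5), this norm is $o_p(t^{-1/2})$, so that, uniformly on $\mathcal X$,
$$
g_t=g_{t,\infty}+o_p(t^{-1/2}),\qquad \tilde g_t=g_{t,\infty}+t^{-1/2}G_t^\top\Delta_t+o_p(t^{-1/2}). \tag{11}
$$

*Proof of Theorem 4.5.* Suppose first that (5) holds. For continuous $g$ and $G$ on a compact set,
$$
s^{-1}\big\{\min(g+sG^\top z)-\min g\big\}\to\min_{x\in\arg\min g}G(x)^\top z\qquad(s\downarrow0).
$$
The convergence is uniform for bounded $z$, since both sides are Lipschitz in $z$ with constant $\sup|G|$. By (11), the scaled error equals $W_t(\Delta_t)+o_p(1)$, where $W_t(z)=\min_{x\in\arg\min g_{t,\infty}}G_t(x)^\top z$. Now apply Lemma A.3(ii) with $W_t\in C(\mathbb R^d)$.

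Suppose next that $g_{t,\infty}$ has a unique minimizer $x_{t,\infty}$. All minimizers of $g_t$ and $\tilde g_t$ are then within $o_p(1)$ of $x_{t,\infty}$. The difference $\min\tilde g_t-\min g_t$ lies between the values of $\tilde g_t-g_t$ at a minimizer of $\tilde g_t$ and at a minimizer of $g_t$. By (4) and continuity of $G_t$, it equals $t^{-1/2}\{G_t(x_{t,\infty})^\top\Delta_t+o_p(1)\}$. Lemma A.3(ii) completes part (i).

For part (ii), draw $\vartheta$ from $P_t$ and put $c_t=G_t(x_{t,\infty})$. The same argument with (3) in place of (4) gives
$$
\sqrt t\,(\min K_t(\cdot,\vartheta)-\min g_t)=c_t^\top h+o_p(1)
$$
under the joint law of the inputs and the draw. The law of $c_t$ is fixed and has no atom at zero. By Step 1 of Appendix A.3, the posterior probability in part (ii) is therefore
$$
\Phi\big(-c_t^\top\Delta_t/(c_t^\top J^{-1}c_t)^{1/2}\big)+o_p(1),
$$
where $\Phi$ is the standard normal distribution function. Its argument is asymptotically standard normal by Lemma A.3(ii). ∎

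*Proof of Theorem 4.6.* Difference quotients of $y$ are bounded by $F$. Hence the remainders in (11) are also $o_p(t^{-1/2})$ in Lipschitz seminorm, and $G_t$ has Lipschitz constant $O_p(1)$.

The points $\tilde x_t$ and $x_t^*$ are within $o_p(1)$ of $x_{t,\infty}$. Comparing the quadratic growth of $g_{t,\infty}$ with perturbations whose Lipschitz constant is $O_p(t^{-1/2})$ improves this to $O_p(t^{-1/2})$. Write $Q_t=Q\circ T^t$ and $\Gamma_t=\Gamma\circ T^t$. Uniformly for bounded $v$,
$$
t\{\tilde g_t(x_{t,\infty}+v/\sqrt t)-\tilde g_t(x_{t,\infty})\}=\tfrac12v^\top Q_tv+v^\top\Gamma_t\Delta_t+o_p(1).
$$
The same expansion holds for $g_t$ without the linear term. Therefore
$$
\sqrt t(x_t^*-x_{t,\infty})=o_p(1),\qquad \sqrt t(\tilde x_t-x_{t,\infty})=-Q_t^{-1}\Gamma_t\Delta_t+o_p(1).
$$
Substitute these into the expansion of $g_t$ and apply Lemma A.3(ii). ∎

### A.5 Proof of Theorem 4.7

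We use two classical facts.

First, every sequence $\alpha_k\in(-1,1)$ is the partial autocorrelation sequence of a centered stationary Gaussian process $X$ with unit variance (Verblunsky's theorem; see Simon 2005, Chapter 1). The monic orthogonal polynomials of its spectral measure satisfy $\Phi_0=1$ and
$$
\Phi_k(z)=z\Phi_{k-1}(z)-\alpha_kz^{k-1}\Phi_{k-1}(1/z). \tag{12}
$$
The coefficients of $\Phi_k$ are those of the prediction error based on $k$ past values. The variance of that error is $v_k=\prod_{i\le k}(1-\alpha_i^2)$.

Second, $X$ is ergodic if its spectral measure has no atoms (Maruyama 1949).

*Construction.* Let $l_j=\lfloor n_je^{-3j}\rfloor$, where the integers $n_j$ grow so fast that $l_j\ge4j$, $n_{j+1}\ge\max(8n_j,e^{16j^2})$, and
$$
nj^2/l_j\le2^{-j}\omega(n)\quad\text{for all }n\le2n_j. \tag{13}
$$
Condition (13) holds for large $n_j$, because its left side is at most $2j^2e^{3j}n/n_j$, while $\omega\ge1$ and $\omega(n)\to\infty$. Define
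$$
\log b_k=\sum_{j\ge1} j\,\big(1-|k-n_j|/l_j\big)^+,\qquad \alpha_k=1-b_k/b_{k-1}.
$$
The $j$th bump contributes $2l_j$ nonzero coefficients, each with $|\alpha_k|\le2j/l_j\le\frac12$. By (13), $n\sum_{k>n}\alpha_k^2\le8\omega(n)$, and so $v_k\downarrow v>0$. Since $l_je^{2j}\le n_je^{-j}$, we also have $\sum_{k\le n}(b_k-1)^2=o(n)$.

Let $\xi_k=\vartheta+X_k$, with the uniform prior on $[-1,1]$ and $\vartheta^c=0$. Let $y(x,\xi)=x^2+\xi$ on $\mathcal X=[-1,1]$. Then Assumption 4.3 holds and $S^*=\{0\}$.

*Ergodicity.* For $|z|=1$, recursion (12) gives $|\Phi_k(z)|\ge\prod_{i\le k}(1-|\alpha_i|)$. This is at least $e^{-8j^2}$ between bumps $j$ and $j+1$, a stretch of at least $n_{j+1}/4$ indices. Hence $\sum_k|\Phi_k(z)|^2/v_k=\infty$. If $z$ had spectral mass $c>0$, Bessel's inequality for $\mathbf 1_{\{z\}}$ would bound this sum by $1/c$. So there are no atoms.

*Assumption 4.1.* By (12), $\Phi_k(1)=b_k$. Thus $q_k^\vartheta=\mathcal N(m_k+\vartheta b_k,v_k)$, where $m_k$ is a function of $\xi_1^k$ that does not involve $\vartheta$. With $\zeta_{k+1}=b_k(\xi_{k+1}-m_k)/v_k$,
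$$
\log L_n(\vartheta)=\vartheta\sum_{k\le n}\zeta_k-\frac{\vartheta^2}2\sum_{k<n}\frac{b_k^2}{v_k}.
$$
Let $\eta_k$ be the infinite-past innovation divided by $v$. The finite-past and infinite-past innovations differ by $v_k-v$ in mean square, so Assumption 4.1(i) holds with $J=1/v$. The posterior of $\sqrt t\,\vartheta$ is a normal law with mean $O_p(1)$ and variance tending to $v$, truncated to $[-\sqrt t,\sqrt t]$. This gives Assumption 4.1(ii).

*Memory.* Gaussian Kullback–Leibler divergences give
$$
\mathbb E_\vartheta H^2(q^\vartheta_{k,\infty},q_k^\vartheta)\le\tfrac12\log\frac{v_k}v\le\sum_{i>k}\alpha_i^2,\qquad H^2(q_k^\vartheta,q_k)\le\frac{\vartheta^2b_k^2}{2v}.
$$
The left side of (2) is therefore at most $C(\omega(n)+n\vartheta^2)$.

*Failure of the rate.* We have $\min\tilde g_t-\min g_t=b_t\,\mathbb E_{P_t}\vartheta$ and $\sqrt t\,\mathbb E_{P_t}\vartheta\Rightarrow\mathcal N(0,v)$. Since $b_{n_j}=e^j$, the scaled error diverges in probability along $t=n_j$. ∎

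## Appendix B Proof of Theorem 5.2

The proof has four parts: the score, the likelihood, the posterior moments and the memory condition. Let $\mathcal Z_k=\sigma(S_i,\xi_i:i\le k)$ and $I=\mathbb Eu_1u_1^\top$, and let $\|\cdot\|_2$ be the $L^2(\mathbb P)$ norm. Assumption 5.1(ii) makes the process mixing, so every positive power of $T$ is ergodic.

We begin with the standard expansion of the complete-data likelihood (cf. Swensen 1985). Let $\vartheta_n=\vartheta^c+h_n/\sqrt n$ with $h_n\to h$, and put
$$
W_k=(\kappa_{\vartheta_n}/\kappa_{\vartheta^c})^{1/2}(S_{k-1};S_k,\xi_k)-1 .
$$
By Assumption 5.1(iii), $\sqrt nW_k\to h^\top u_k/2$ in $L^2$. Also, in $L^1$,
$$
-2n\,\mathbb E[W_k\mid\mathcal Z_{k-1}]=nH^2\big(\kappa_{\vartheta_n}(S_{k-1};\cdot),\kappa_{\vartheta^c}(S_{k-1};\cdot)\big)\to\tfrac14\mathbb E[(h^\top u_k)^2\mid\mathcal Z_{k-1}].
$$
These two limits imply $\mathbb E[u_k\mid\mathcal Z_{k-1}]=0$. With stationarity they also give
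$$
\sum_{k\le n}W_k=\frac{h^\top M_n}{2\sqrt n}-\frac{h^\top Ih}8+o_p(1),\qquad\sum_{k\le n}W_k^2=\frac{h^\top Ih}4+o_p(1),\qquad\max_{k\le n}|W_k|=o_p(1).
$$
Hence $\Pi_n=\prod_{k\le n}(1+W_k)^2$ satisfies
$$
\log\Pi_n=h^\top M_n/\sqrt n-\tfrac12h^\top Ih+o_p(1). \tag{14}
$$

### B.1 The Score

Van Handel (2009, Theorem 5.2, in the form stated in his introduction) proves the following. If the hidden chain is aperiodic and positive Harris recurrent and the emission density is positive, then the filters started from any two initial laws merge in total variation, almost surely under any initial law. It follows that
$$
\gamma_a:=\mathbb E\|\mathbb P(S_a\in\cdot\mid S_0,\xi_1^a)-\mathbb P(S_a\in\cdot\mid\xi_1^a)\|\to0 .
$$
The number $\gamma_a$ is the mean distance between the law of $(S_0,S_a)$ given $\xi_1^a$ and the product of its marginals. It is therefore unchanged when $S_0$ and $S_a$ exchange roles.

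*Step 1: revealing the endpoints of a block.* Let $U=\mathbb E[M_m\mid S_0,S_m,\xi_1^m]$. We show that $\|U-\ell_m\|_2=o(\sqrt m)$.

Let $[\cdot]_R$ denote projection onto the ball of radius $R$. The martingale central limit theorem and the identity $\mathrm{Var}(M_m)=mI$ make $|M_m|^2/m$ uniformly integrable. Hence
$$
\delta(R):=\sup_m\big\|M_m/\sqrt m-[M_m/\sqrt m]_R\big\|_2\to0\qquad(R\to\infty).
$$
For $m>2a$, the variable $N=[(M_{m-a}-M_a)/\sqrt m]_R$ is measurable for $\mathcal H=\sigma(\xi_1^m,S_a,\dots,S_{m-a})$. Given $\mathcal H$, the regimes $S_0$ and $S_m$ are independent, with laws $\mathbb P(S_0\in\cdot\mid S_a,\xi_1^a)$ and $\mathbb P(S_m\in\cdot\mid S_{m-a},\xi_{m-a+1}^m)$. Their joint conditional law is thus within $2\gamma_a$, in mean, of an $\mathcal F_m$-measurable law. It is then within $4\gamma_a$ of their law given $\mathcal F_m$.

Put $Y=\mathbb E[N\mid S_0,S_m,\mathcal F_m]-\mathbb E[N\mid\mathcal F_m]$. Since $|Y|\le2R$ and $\mathbb E[Y\mid\mathcal F_m]=0$,
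$$
\mathbb E|Y|^2=\mathbb E\big[N^\top\mathbb E(Y\mid\mathcal H)\big]\le8R^2\gamma_a .
$$
Therefore $\limsup_m\|U-\ell_m\|_2/\sqrt m\le\delta(R)+R\sqrt{8\gamma_a}$. Let $a\to\infty$ and then $R\to\infty$.

*Step 2: approximation by a local function.* Given $\varepsilon>0$, fix $R$ with $\delta(R)\le\varepsilon$. Let $V$ be $\sqrt m\,\mathbb E([M_m/\sqrt m]_R\mid\mathcal F_m)$ minus its mean. Then $|V|\le2R\sqrt m$, and $\|U-V\|_2\le2\varepsilon\sqrt m$ for large $m$.

Put $D_i=(U-V)\circ T^{im}$. Since $\mathbb E[U\mid\mathcal Z_0]=0$, for $i\ge2$ we have
$$
|\mathbb ED_0^\top D_i|\le\|D_0\|_2\,\|\mathbb E[V\circ T^{im}\mid\mathcal Z_m]\|_2\le4\varepsilon Rm\sqrt{2\beta((i-1)m)} .
$$
As $\sum_{i\ge1}\sqrt{\beta(im)}\to0$, all sufficiently large $m$ satisfy
$$
\Big\|\sum_{i<r}D_i\Big\|_2\le4\varepsilon\sqrt{rm}\quad\text{for every }r. \tag{15}
$$

By the Markov property, $U$ is also the conditional mean of $M_m$ given $S_0$, $S_m$ and all the inputs. Fix a residue class modulo $m$, and consider the blocks $(a,a+m]\subset(0,n]$ with $a$ in that class. Conditioning on $\mathcal F_n$ turns $\sum_aU\circ T^a$ into $\ell_n$, up to an error of $L^2$ norm $O(\sqrt m)$. It leaves $\sum_aV\circ T^a$ unchanged. Apply (15) and average over the $m$ residue classes. With $\varphi=V/m$ and $\varphi_k=\varphi(\xi_{k-m+1}^k)$, this gives
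$$
\limsup_n n^{-1/2}\Big\|\ell_n-\sum_{k=m}^n\varphi_k\Big\|_2\le4\varepsilon. \tag{16}
$$

*Step 3: stationary increments.* We use the decomposition of Gordin (1969). For any centered local $\varphi$ of length $m$, the series $\Psi_k=\sum_{i\ge0}\mathbb E[\varphi_{k+i}\mid\mathcal Z_k]$ converges in $L^2$. Define
$$
\zeta_k^\varphi=\mathbb E[\Psi_k\mid\mathcal F_k]-\mathbb E[\Psi_k\mid\mathcal F_{k-1}],
$$
and define $\eta_k^\varphi$ in the same way using the infinite past of the inputs. Martingale convergence and stationarity give $\|\zeta_k^\varphi-\eta_k^\varphi\|_2\to0$. For $k>m$ we have $\mathbb E[\Psi_k\mid\mathcal F_{k-1}]=\mathbb E[\Psi_{k-1}\mid\mathcal F_{k-1}]-\varphi_{k-1}$. Hence $\sum_{k\le n}(\varphi_k-\zeta_k^\varphi)$ is bounded in $L^2$.

The increments $\zeta_k=\ell_k-\ell_{k-1}$ are $\mathcal F_k$-martingale differences. For the function $\varphi$ in (16), orthogonality gives
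$$
\limsup_n\frac1n\sum_{k\le n}\mathbb E|\zeta_k-\eta_k^\varphi|^2\le16\varepsilon^2 .
$$
The variables $\eta_1^\varphi$ are therefore Cauchy in $L^2$ as $\varepsilon\to0$. Their limit defines a stationary sequence $\eta_k$ with $n^{-1}\sum_{k\le n}\mathbb E|\zeta_k-\eta_k|^2\to0$. In particular, $\mathrm{Var}(\ell_n)/n\to J=\mathbb E\eta_1\eta_1^\top$.

### B.2 The Likelihood

Fix $\varepsilon$ and $m$ as in (15), and condition on all inputs and on $(S_{im})_{i\in\mathbb Z}$. The variables $(M_m-U)\circ T^{im}$ are then independent and centered. Their conditional covariances obey the ergodic theorem, and their Lindeberg sums tend to zero in mean. So the conditional law of
$$
n^{-1/2}\sum_{i<\lfloor n/m\rfloor}(M_m-U)\circ T^{im}
$$
converges weakly, in probability, to $\mathcal N(0,I-\mathrm{Var}(U)/m)$. The same is then true of its conditional law given $\mathcal F_n$.

By Step 2, this sum differs from $(M_n-\ell_n)/\sqrt n$ by at most $8\varepsilon+o(1)$ in $L^2$. By Steps 1 and 3, $\mathrm{Var}(U)/m\to J$. Let $\varepsilon\to0$ with $m\to\infty$. The law of $(M_n-\ell_n)/\sqrt n$ given $\mathcal F_n$ then converges weakly, in probability, to $\mathcal N(0,I-J)$.

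By (14), $\Pi_n$ converges in law to a variable with mean one, and $\mathbb E\Pi_n\le1$. Hence $\Pi_n$ is uniformly integrable and $\mathbb E\Pi_n\to1$. The measure $\Pi_n\,d\mathbb P$ is bounded above by the complete-data law with initial law $\pi_{\vartheta^c}$ and kernel $\kappa_{\vartheta_n}$. Since $\|\pi_{\vartheta_n}-\pi_{\vartheta^c}\|\to0$, it follows that
$$
\mathbb E\big|L_n(\vartheta_n)-\mathbb E[\Pi_n\mid\mathcal F_n]\big|\to0 .
$$
The function $s\mapsto\min(e^s,R)$ is bounded and Lipschitz. So (14) and the conditional limit law give
$$
\mathbb E[\min(\Pi_n,R)\mid\mathcal F_n]=\int\min\big(e^{h^\top\ell_n/\sqrt n+h^\top z-h^\top Ih/2},R\big)\,\mathcal N(0,I-J)(dz)+o_p(1).
$$
Let $R\to\infty$, using uniform integrability on the left and tightness of $\ell_n/\sqrt n$ on the right. The result is
$$
\log L_n(\vartheta_n)=h^\top\ell_n/\sqrt n-\tfrac12h^\top Jh+o_p(1).
$$
This proves Assumption 4.1(i) when $J$ is nonsingular.

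### B.3 The Information Matrix and the Posterior Moments

Let $\varphi$ be local and $r\ge2$. Under $\mathbb P_\vartheta$, the series $\Psi_k$ formed from $\varphi-\mathbb E_\vartheta\varphi$ is bounded in $L^r$ uniformly in $\vartheta$, because $\sum_n\beta(n)^{1/r}<\infty$. Gordin's decomposition in the filtration $(\mathcal Z_k)$ and Burkholder's inequality give
$$
\sup_\vartheta\mathbb E_\vartheta\Big|\sum_{k=m}^n(\varphi_k-\mathbb E_\vartheta\varphi)\Big|^r\le C_rn^{r/2}. \tag{17}
$$

Now let $\mathbb E\varphi=0$, and put $B=\mathbb E\eta_1^\varphi\eta_1^\top$. By Step 3, the pair $n^{-1/2}(\sum_{k=m}^n\varphi_k,\ell_n)$ is asymptotically normal with cross-covariance $B$. By Le Cam's third lemma, the limit law of its first component under $\mathbb P_{\vartheta_n}$ has mean $Bh$. Its variance under $\mathbb P_{\vartheta_n}$ is bounded by (17), so the means converge: $\sqrt n\,\mathbb E_{\vartheta_n}\varphi\to Bh$.

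Every sequence tending to $\vartheta^c$ through other points has a subsequence of the form $\vartheta^c+h_n/\sqrt n$ with $h_n\to h$ and $|h|=1$. Hence $\mathbb E_\vartheta\varphi$ is differentiable at $\vartheta^c$, with derivative $B$. If $B$ has rank $d$, then $J$ is nonsingular. Conversely, if $J$ is nonsingular, Step 3 supplies a function $\varphi$ with $\eta^\varphi$ so close to $\eta$ that $B$ is invertible.

Assume now that $J$ is nonsingular. By Assumption 5.1(i) and the Markov property, all finite-dimensional laws are continuous in $\vartheta$ in total variation. Identifiability and compactness allow us to append finitely many centered local functions to $\varphi$ so that
$$
|\mathbb E_\vartheta\varphi|\ge c|\vartheta-\vartheta^c|\quad\text{on }\Theta,\text{ for some }c>0.
$$
Let $A_t=\{|\sum_{k=m}^t\varphi_k|\le R\sqrt t\}$, with $h$ and $w$ as in Appendix A.3. By (17), $\mathbb P(A_t^c)\le C/R^2$ and $\mathbb P_\vartheta(A_t)\le C_{R,s}\,w^{-s}$ for every $s$. Then (10) shows that $\mathbb E[\mathbf 1_{A_t}N_t\,\mathbb E_{P_t}w^r]$ is bounded for each $r$. Since $1/N_t=O_p(1)$ and $R$ is arbitrary, Assumption 4.1(ii) follows.

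### B.4 The Memory Condition

Let $\hat q_k^\vartheta$ be the law of $\xi_{k+1}$ given $(S_0,\xi_1^k)$ under $\mathbb P_\vartheta$. We claim that
$$
\sum_{k<n}\mathbb E_\vartheta H^2(\hat q_k^\vartheta,q_k)\le C(1+n|\vartheta-\vartheta^c|^2). \tag{18}
$$
Since $H^2\le2$, it suffices to consider $\vartheta$ near $\vartheta^c$.

*Case (a).* Two joint laws $\lambda,\lambda'$ of a pair $(s,z)$ satisfy
$$
\mathbb E_\lambda H^2(\lambda(\cdot\mid z),\lambda'(\cdot\mid z))\le4H^2(\lambda,\lambda'). \tag{19}
$$
This follows from the triangle inequality through the law $\lambda(dz)\lambda'(ds\mid z)$. By Assumption 5.1(iii) and (19), the transition rows and emission laws under $\vartheta$ are within $C|\vartheta-\vartheta^c|$ of the true ones in Hellinger distance.

Let $\hat w_k$ and $w_k$ be the predictive laws of $S_{k+1}$ that correspond to $\hat q_k^\vartheta$ and $q_k$. Their entries are bounded away from zero. On such vectors, Hilbert's projective metric is equivalent to both total variation and Hellinger distance. Let $\delta_k$ be the projective distance between $\hat w_k$ and $w_k$.

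The true filter update multiplies by a positive diagonal matrix and then by the positive transition matrix. By Birkhoff (1957), it contracts the projective metric by a fixed factor $\chi<1$. By (19), the updates of $\hat w_k$ under $\vartheta$ and under $\vartheta^c$ differ by at most $C|\vartheta-\vartheta^c|$ in $L^2(\mathbb P_\vartheta)$. Iterating gives
$$
(\mathbb E_\vartheta\delta_k^2)^{1/2}\le C(\chi^k+|\vartheta-\vartheta^c|).
$$
Since $H(\hat q_k^\vartheta,q_k)\le C(\delta_k+|\vartheta-\vartheta^c|)$, we obtain (18).

*Case (b).* By $H^2\le\mathrm{KL}$ and the chain rule, the left side of (18) is at most
$$
\mathbb E_\vartheta\mathrm{KL}\big(\mathbb P_\vartheta(\xi_1^n\in\cdot\mid S_0)\,\|\,\mathbb P(\xi_1^n\in\cdot)\big).
$$
Including $S_1,\dots,S_n$ in both laws can only increase this divergence. A second application of the chain rule and condition (iv)(b) bound it by $C+Cn|\vartheta-\vartheta^c|^2$.

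*Conclusion.* By the Markov property, $q^\vartheta_{k,\infty}=\mathbb E_\vartheta[\hat q_k^\vartheta\mid\xi_{-\infty}^k]$. Jensen's inequality shows that (18) also holds with $q^\vartheta_{k,\infty}$ in place of $\hat q_k^\vartheta$. With stationarity, this proves (2).

At $\vartheta^c$, it also shows that the numbers $c_k=\mathbb EH^2(q_{0,\infty},q_{0,k})$ are summable. For $k\le t$, Jensen's inequality gives $\mathbb EH^2(q_{0,t},q_{0,k})\le c_k$, and hence $c_t\le4c_k$. Therefore $tc_t\le8\sum_{k\ge t/2}c_k\to0$, which is (5). ∎

## References

Beutner E, Heinemann A, Smeekes S (2021) A justification of conditional confidence intervals. *Electronic Journal of Statistics* 15(1):2517–2565.

Bickel PJ, Ritov Y (1996) Inference in hidden Markov models I: Local asymptotic normality in the stationary case. *Bernoulli* 2(3):199–228.

Bickel PJ, Ritov Y, Rydén T (1998) Asymptotic normality of the maximum-likelihood estimator for general hidden Markov models. *Annals of Statistics* 26(4):1614–1635.

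Birkhoff G (1957) Extensions of Jentzsch's theorem. *Transactions of the American Mathematical Society* 85:219–227.

De Gunst M, Shcherbakova O (2008) Asymptotic behavior of Bayes estimators for hidden Markov models with application to ion channels. *Mathematical Methods of Statistics* 17:342–356.

Douc R (2005) Non singularity of the asymptotic Fisher information matrix in hidden Markov models. arXiv:math/0511631.

Douc R, Moulines E, Rydén T (2004) Asymptotic properties of the maximum likelihood estimator in autoregressive models with Markov regime. *Annals of Statistics* 32(5):2254–2304.

Eagleson GK (1976) Some simple conditions for limit theorems to be mixing. *Theory of Probability and Its Applications* 21(3).

Gordin MI (1969) The central limit theorem for stationary processes. *Doklady Akademii Nauk SSSR* 188:739–741.

Han Y, Jiang T, Wu Y (2024) Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. arXiv:2404.15454.

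Hardy GH (1910) Theorems relating to the summability and convergence of slowly oscillating series. *Proceedings of the London Mathematical Society* (2) 8:301–320.

Jacod J, Shiryaev AN (2003) *Limit Theorems for Stochastic Processes*, 2nd ed. (Springer).

Le Cam L, Yang GL (1988) On the preservation of local asymptotic normality under information loss. *Annals of Statistics* 16(2):483–520.

Le Gland F, Mevel L (2000) Exponential forgetting and geometric ergodicity in hidden Markov models. *Mathematics of Control, Signals, and Systems* 13:63–93.

Maruyama G (1949) The harmonic analysis of stationary stochastic processes. *Memoirs of the Faculty of Science, Kyushu University, Series A* 4:45–106.

Máté A, Nevai P, Totik V (1991) Szegő's extremum problem on the unit circle. *Annals of Mathematics* 134(2):433–453.

Milz J, Shapiro A, Zhou E (2026) Stochastic optimal control with side information and Bayesian learning. arXiv:2602.22047.

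Phillips PCB (1979) The sampling distribution of forecasts from a first-order autoregression. *Journal of Econometrics* 9(3):241–261.

Rakhmanov EA (1980) On a conjecture of Steklov in the theory of orthogonal polynomials. *Mathematics of the USSR-Sbornik* 36(4):549–575.

Shapiro A (1991) Asymptotic analysis of stochastic programs. *Annals of Operations Research* 30:169–186.

Simon B (2005) *Orthogonal Polynomials on the Unit Circle, Part 1* (American Mathematical Society).

Swensen AR (1985) The asymptotic distribution of the likelihood ratio for autoregressive time series with a regression trend. *Journal of Multivariate Analysis* 16(1):54–70.

Tadić VZB, Doucet A (2020) Stability of optimal filter higher-order derivatives. *Stochastic Processes and their Applications* 130(8):4808–4858.

van Handel R (2009) The stability of conditional Markov processes and Markov chains in random environments. *Annals of Probability* 37(5):1876–1925.

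Wu D, Zhu H, Zhou E (2018) A Bayesian risk approach to data-driven stochastic optimization: Formulations and asymptotics. *SIAM Journal on Optimization* 28(2):1588–1612.

Xia J, Wang H, Wang S, Ng SH (2025) An online non-stationary simulation optimization approach based on regime switching. arXiv:2508.12634.
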